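# Slow Momentum Lets Noisy Local Steps Outrun AllReduce on Non-Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-update methods are usually analyzed as cheap approximations of synchronous (AllReduce) training. We show that with slow momentum, in its Nesterov form, they can need polynomially fewer *iterations* than any synchronous method. The setting is convex Lipschitz optimization with many workers, where the gradient noise has an isotropic Gaussian component that is large compared with the Lipschitz constant. After $K$ iterations with $\tau$ local steps per round, Local SGD with slow momentum has error $O(1/\sqrt{\tau K})$, for $\tau$ up to an explicit limit. Every synchronous method has worst-case error $\Omega(1/\sqrt K)$ in dimension $d\ge4(K+1)$. Without momentum, Local SGD with constant, bounded learning rates has worst-case error $\Omega(\sqrt{\tau/K})$. The proof rests on a dimension-free change-of-measure inequality for Gaussian smoothing. With the same inequality we design a base optimizer that reaches error $\epsilon$ in $\tilde O(d^{5/18}\epsilon^{-8/9})$ rounds when $d\le\epsilon^{-4}$. It uses polynomially many workers, averages one vector per round, and needs no lower bound on the noise. This improves on the $O(d^{1/4}/\epsilon)$ rounds of accelerated randomized smoothing.

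## 1 Introduction

Wang et al. (2020) introduced SlowMo, in which workers run a communication-efficient base optimizer and periodically apply a momentum step to their averaged model. Their experiments show a pattern that their theory leaves unexplained. Slow momentum improved Local SGD and gossip methods, but it did not improve AllReduce SGD. The best number of local steps was an intermediate one. On two of three tasks, the combination beat the AllReduce baseline at the same number of updates. Their convergence bound at best matches AllReduce SGD, and its leading term does not improve with momentum.

Can local steps and slow momentum together do something that synchronous training cannot do with any optimizer? We show that they can. Noisy local steps scatter the workers, so their average displacement behaves like the gradient of a smoothed loss. Momentum cannot improve the worst-case rate on a non-smooth loss, but it can on the smoothed one.

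Consider convex $G$-Lipschitz losses, an initial distance $D$ to a minimizer, and Gaussian gradient noise of standard deviation $\sigma$ per coordinate. Suppose that $\sigma\ge G\tau^{3/2}$, $K\ge\tau^3\sqrt d$ and $d\ge4(K+1)$, and that there are enough workers. The worst-case errors are then as follows.

| Method | Error after $K$ iterations |
|---|---|
| Local SGD, constant bounded learning rates, no momentum | $\Omega(GD\sqrt{\tau/K})$ |
| AllReduce with any optimizer (a known bound) | $\Omega(GD/\sqrt K)$ |
| Local SGD with slow Nesterov momentum | $O(GD/\sqrt{\tau K})$ |

Slow momentum thus turns a loss of a factor $\sqrt\tau$ into a gain of that factor. For maxima of $n$ affine functions, the condition on $K$ relaxes to $K\ge\tau^3\sqrt{2\ln n}$. If also $\sigma\ge G\sqrt K$, the rate becomes $\tilde O(K^{-2/3})$.

The main difficulty is that the workers are not Gaussian perturbations of a common point. They also follow their own discontinuous subgradients. Their mean update need not be a gradient field, and momentum accumulates the discrepancy. Lemma 1 shows that this discrepancy is *quadratic* in the signal-to-noise ratio, with no dependence on dimension.

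The same lemma limits how fast the curvature of a smoothed loss can change along a momentum trajectory. Section 5 uses this to go beyond the $1/K$ rate of explicit randomized smoothing.

## 2 The Slow Momentum Framework

We minimize $f=\frac1m\sum_{i=1}^mf_i$ over $\mathbb R^d$, where worker $i$ has stochastic subgradients of $f_i$. There are $T$ rounds of $\tau$ steps, and $K=\tau T$.

> **Algorithm 1: Slow momentum, Nesterov form.** Set $y_0=x_0$. For $t=0,\dots,T-1$:
> 1. Each worker sets $y^{(i)}_{t,0}=y_t$.
> 2. For $k=0,\dots,\tau-1$, it computes a stochastic subgradient $g^{(i)}_{t,k}$ at $y^{(i)}_{t,k}$ and sets $y^{(i)}_{t,k+1}=y_t-\sum_{j\le k}c_{k+1,j}\,g^{(i)}_{t,j}$.
> 3. Average: $x_{t+1}=y_t-\alpha\big(y_t-\frac1m\sum_iy^{(i)}_{t,\tau}\big)$.
> 4. Slow momentum: $y_{t+1}=x_{t+1}+\beta_t(x_{t+1}-x_t)$.

The fixed coefficients $c_{k,j}>0$ specify the base optimizer. Local SGD has $c_{k,j}=\gamma$. Local Nesterov momentum $\beta_{\rm loc}$, with buffers reset in each round, has $\gamma\le c_{k,j}\le\gamma/(1-\beta_{\rm loc})$.

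Step 4 is the Nesterov block momentum of Chen and Huo (2016), also used by DiLoCo (Douillard et al., 2023). Wang et al. use the heavy-ball form, which our upper bounds do not cover.

By an *AllReduce method* we mean any algorithm in which all workers evaluate their subgradients at one common point in each iteration. That point and the output may be arbitrary randomized functions of the past. This includes AllReduce SGD and Adam, with or without slow momentum.

## 3 Related Work

Khaled et al. (2025) prove accelerated rates for Local SGD with an outer Nesterov optimizer on smooth convex losses, improving the drift terms of Yuan and Ma (2020). Woodworth et al. (2021) determine the minimax rate for that class under intermittent communication, up to logarithms. These guarantees are never better than that of accelerated SGD with communication at every step. Charles and Rush (2022) show that local updates need not form a gradient field.

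That gradient noise or worker disagreement smooths a loss is an existing idea (Kleinberg et al., 2018; Lin et al., 2020; Zhu et al., 2023). We turn it into a worst-case rate for unmodified Local SGD with slow momentum.

Explicit randomized smoothing is due to Duchi et al. (2012), and Scaman et al. (2019) adapt it to networks. It takes $O(d^{1/4}/\epsilon)$ rounds and needs no noise assumption. The results of Section 4 concern what the existing algorithm achieves and do not improve on that bound. Section 5 does. Bubeck et al. (2019) and Carmon et al. (2023) obtain the smaller query depth $\tilde O(d^{1/3}\epsilon^{-2/3})$, but they reweight the individual sampled gradients and so need more than their average. To our knowledge, $d^{1/4}/\epsilon$ was the best bound for methods that receive one averaged gradient per round, in the range $\epsilon^{-4/3}\le d\le\epsilon^{-4}$.

Our treatment of inexact acceleration follows Lan (2012) and Devolder et al. (2014). Section 5 combines accelerated proximal steps (Güler, 1992) with Broyden updates, in the spirit of Jiang and Mokhtari (2023). The idea of charging a failed step to progress in learning a matrix comes from Karmarkar et al. (2025), who obtain the exponent $8/9$ for matrix games. Lemma 1 is what makes such a charging argument available for general convex Lipschitz losses.

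## 4 Theoretical Results

**Assumption 1 (Convexity).** Each $f_i$ is convex and $G$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$. We write $f^*=f(x^*)$.

**Assumption 2 (Noise).** A stochastic subgradient at worker $i$ has the form $q_i(x;\xi)+\omega$, where $\|q_i\|\le G$ and $\mathbb E_\xi q_i(x;\xi)\in\partial f_i(x)$. The noise is $\omega=\sigma\zeta+\upsilon$, where $\zeta\sim N(0,I_d)$ and $\upsilon$ has a fixed mean-zero law. All draws of $\xi,\zeta,\upsilon$ are independent. We write $\nu^2=\mathbb E\|\omega\|^2<\infty$.

**Assumption 3 (Width).** The number $W\ge G$ satisfies $\mathbb Ef(x+\sum_jc_j\omega_j)\le f(x)+W\sigma\|c\|$ for all $x$, all real vectors $c$, and independent copies $\omega_j$ of $\omega$.

No similarity between the workers is required. Assumption 2 covers every additive Gaussian noise with covariance at least $\sigma^2I$. It also describes locally private training, where $\sigma\asymp G\sqrt K$ gives each worker a constant privacy level over the whole run (Dong et al., 2022).

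Assumption 3 only names a parameter, since it always holds with $W=G\nu/\sigma$. When $\upsilon=0$ this is $G\sqrt d$. If moreover each $f_i$ is a maximum of $n\ge2$ affine functions with slopes of norm at most $G$, the Gaussian maximal inequality allows $W=G\sqrt{2\ln n}$.

For $0\le k<\tau$, define the weight and the noise scale of step $k$:
$$p_k=\frac{c_{\tau,k}}{\sum_jc_{\tau,j}},\qquad s_k=\sigma\Big(\sum_{j<k}c_{k,j}^2\Big)^{1/2}.$$
Also set
$$\eta=\alpha\sum_jc_{\tau,j},\quad\bar s=\sum_kp_ks_k,\quad L=G\sum_{k\ge1}\frac{p_k}{s_k},\quad V=\frac{2(G^2+\nu^2\|p\|^2)}m,\quad\kappa=\frac{G\sqrt\tau}\sigma .$$

**Theorem 1 (General Result).** *Under Assumptions 1–3, suppose that $\kappa\le1$, $\eta L\le1/4$ and $\beta_t=t/(t+3)$. Then*
$$\mathbb Ef(x_T)-f^*\le\frac{2D^2}{\eta T^2}+\eta TV+\underbrace{2W\bar s}_{\text{smoothing bias}}+\underbrace{4\eta Tp_0^2G^2}_{\text{first local step}}+\underbrace{16T\kappa^2G\bar s}_{\text{drift}}.\tag{1}$$

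Upper bounds are proved in Appendix B and lower bounds in Appendix A.

**Corollary 1 (Local SGD with slow momentum).** *Under Assumptions 1–3, let $c_{k,j}=\gamma$, $\tau\le\sigma^2/G^2$, $\alpha=1/(8\kappa)$ and $\beta_t=t/(t+3)$. For a suitable constant $\gamma$,*
$$\mathbb Ef(x_T)-f^*\le\frac{6\nu D}{\sqrt{mK}}+\frac{GD}{\sqrt K}\Big(\frac6{\sqrt\tau}+\frac{32G\tau}\sigma\Big)+\frac{12\tau D\sqrt{GW}}K.\tag{2}$$
*In particular, the error is at most $56\,GD/\sqrt{\tau K}$ whenever*
$$\tau\le\min\{(\sigma/G)^{2/3},\,(KG/W)^{1/3}\}\quad\text{and}\quad m\ge\tau\nu^2/G^2.\tag{3}$$

The same result holds for local momentum with reset buffers, with constants (including the one in $\alpha$) that depend on $\beta_{\rm loc}$.

**Effect of $\tau$.** The first step of a round is taken at a common point and is not smoothed. Its share of the update falls as $\tau$ grows, while the drift term rises. If $\sigma\ge G\sqrt K$ and $K\ge W/G$, the largest $\tau$ allowed by (3) gives error $O\big(GD(W/G)^{1/6}K^{-2/3}\big)$, given enough workers.

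**Both ingredients are needed.** The next two bounds use identical workers, exact subgradients $q_i$, and $\upsilon=0$.

**Proposition 1 (No local steps; Nemirovski and Yudin, 1983; Garg et al., 2021).** *Let $d\ge4(K+1)$. For every AllReduce method and all $m$ and $\sigma$, some instance with $W=G\sqrt{2\ln(4K+5)}$ has expected error at least $GD/(4\sqrt{K+1})$.*

**Proposition 2 (No momentum).** *There are absolute constants $c,C>0$ with the following property. Let $\sigma\ge G$ and $m\ge CK\sigma^2/G^2$. Run Algorithm 1 with Local SGD, $\beta_t=0$, and any constants $\alpha,\gamma>0$ with $\eta\le D/G$. Output any fixed convex combination of $x_0,\dots,x_T$. Then some instance with $W=G$ has expected error at least $c\min\{G\sqrt\tau,\sigma\}D/\sqrt K$.*

**Linear speedup.** Under the first condition in (3), the term $\nu D/\sqrt{mK}$ dominates (2), up to a constant, for all $m\le\tau\nu^2/G^2$. On the instances of Proposition 1, no AllReduce method can keep this rate beyond $m\asymp\nu^2/G^2$. There, slow momentum makes use of $\tau$ times as many workers while communicating $\tau$ times less often.

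The first local step can also be given little weight by making it short. This resembles the extrapolation of Lin et al. (2020), and it allows $\alpha=1$.

**Corollary 2 (A short first step).** *Under Assumptions 1–3, let $\sigma>4G$, $\tau=2$, $\alpha=1$ and $\beta_t=t/(t+3)$. Let the two local SGD steps have sizes $4G\eta/\sigma$ and $\eta-4G\eta/\sigma$. For a suitable $\eta$,*
$$\mathbb Ef(x_T)-f^*\le\frac{8\nu D}{\sqrt{mK}}+\frac{56G}\sigma\cdot\frac{GD}{\sqrt K}+\frac{16D\sqrt{GW}}K .$$

## 5 Faster SlowMo: Learning the Curvature

The last term of Corollary 2 is the rate of accelerated randomized smoothing. We now improve on it by changing the base optimizer.

Write $f_s(x)=\mathbb Ef(x+s\zeta)$, and let $W\ge G$ satisfy $f_s\le f+sW$ for all $s>0$. In one *round* at $x$, each worker evaluates a stochastic subgradient at its own perturbed point $x+s\zeta^{(i)}$, and the results are averaged. The average $\hat g(x)$ has mean $\nabla f_s(x)$ and variance at most $(G^2+\nu^2)/m$. Here $\sigma=0$ is allowed.

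Rescale so that $G=D=1$, and set
$$s=\epsilon/W,\quad L=1/s,\quad N=\lceil2W^{5/9}\epsilon^{-8/9}\rceil,\quad A_t=(1-1/N)^{-t},\quad\lambda_t=N^2/A_{t+1}.$$
Let $\Pi$ be the Frobenius projection onto the symmetric positive semidefinite matrices of Frobenius norm at most $L$.

> **Algorithm 2.** Set $y_0=x_0$ and $M=0$. Let $J$ be the first index with $A_J\ge1/\epsilon$. For $t=0,\dots,J-1$, set $\lambda=\lambda_t$, $r=\lambda/(40L^2)$ and $x=y_t$. Then repeat:
> 1. Compute $g=\hat g(x)+\lambda(x-y_t)$. If $\|g\|\le\epsilon/2$, leave the loop.
> 2. Let $v$ minimize $\langle g,v\rangle+\frac12v^\top(M+3\lambda I)v$ over $\|v\|\le r$, and put $u=v/\|v\|$.
> 3. Probe the curvature: $q=(\hat g(x+ru)-\hat g(x))/r$.
> 4. If $\|q-Mu\|\le\lambda/2$, *accept*: $x\leftarrow x+v$. Otherwise *reject*: $M\leftarrow\Pi\big(M+(q-Mu)u^\top\big)$.
>
> After the loop, set $x_{t+1}=x$ and $y_{t+1}=x_{t+1}+(1-1/N)(x_{t+1}-x_t)$.

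The curvature buffer $M$ is kept across outer iterations. Like the slow momentum, it is computed from averaged quantities and is never transmitted.

**Theorem 2.** *Under Assumptions 1 and 2, with $\sigma=0$ allowed and $G=D=1$, let $\epsilon\le1/2$ and $1\le W\le\epsilon^{-2}$. If every $\hat g$ is within $e=\epsilon^2/1280$ of $\nabla f_s$, then Algorithm 2 returns $x_J$ with $f(x_J)-f^*\le15\epsilon$ after at most*
$$Q=O\big(W^{5/9}\epsilon^{-8/9}\log^2(1/\epsilon)\big)$$
*rounds. For $m\ge100Q(1+\nu^2)/e^2$, this conclusion holds with probability at least $0.99$.*

Taking $W=\sqrt d$ gives $\tilde O(d^{5/18}\epsilon^{-8/9})$ rounds. Up to logarithms, this is $(d\epsilon^4)^{1/36}$ times the bound of Duchi et al. For maxima of polynomially many affine functions, the error after $Q$ rounds is $\tilde O(Q^{-9/8})$ in every dimension. The price is more workers and a stored $d\times d$ matrix.

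## 6 Concluding Remarks

On non-smooth convex losses with large Gaussian gradient noise and many workers, local steps and slow Nesterov momentum together beat every AllReduce method in iteration count. Neither does so alone, in the sense of Propositions 1 and 2. This agrees qualitatively with the observations of Wang et al., although our assumptions do not describe their deep learning experiments. We have not shown that the exponents in Corollary 1 or Theorem 2 are optimal. It also remains open whether heavy-ball slow momentum, or state-dependent mini-batch noise alone, gives the same effect.

## Appendix A: Baseline Algorithms

### A.1 AllReduce methods (Proposition 1)

We recall the argument of Garg et al. Let $n=4(K+1)$ and $x_0=0$. For uniformly random signs $\theta_j$, put
$$f(x)=G\max\{\theta_1x_1,\dots,\theta_nx_n,\,-D/\sqrt n\}.$$
This function has $4K+5$ affine pieces, a minimizer of norm $D$, and $f^*=-GD/\sqrt n$.

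At a query $x$, scan the first $n$ coordinates in order of decreasing $|x_j|$. Reveal each $\theta_j$ until one has $\theta_jx_j\ge0$. That index attains the maximum, so $G\theta_je_j$ is a valid reply. If there is no such index, all signs have been revealed and any subgradient may be returned.

Each newly revealed sign ends the scan with conditional probability at least $1/2$. A query therefore reveals at most two new signs on average. The noise is independent of the signs.

Treat the output $\hat x$ as one more query. If $f(\hat x)<0$, all $n$ signs have been revealed. By Markov's inequality this has probability at most $2(K+1)/n=1/2$. Hence the error, averaged over $\theta$, is at least $GD/(2\sqrt n)$. ∎

### A.2 Local SGD without momentum (Proposition 2)

Put $G_0=\min\{G,\sigma/\sqrt\tau\}$. We use $G_0$-Lipschitz functions of the first coordinate and ignore the other coordinates. By translation, we may choose $x_0$ anywhere within distance $D$ of the minimizer. Let $\hat x$ be the output.

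**Small steps are slow.** Take $f(x)=a|x-D|$ and $x_0=0$, with $a=\min\{G_0,D/(2\eta T)\}$. Then $\mathbb Ex_t\le a\eta T\le D/2$. By Jensen's inequality, the error is at least
$$\min\{G_0D/2,\ D^2/(4\eta T)\}.\tag{4}$$

**Large steps are inaccurate.** Write $x_{t+1}=x_t-\eta g_t$, and let $\bar g_t$ be the conditional mean of $g_t$. The conditional variance is at most $4\sigma^2/(m\tau)$, and $\tau G_0^2\ge G^2$. For $C$ large enough, Chebyshev's inequality shows that with probability at least $1/2$,
$$|g_t-\bar g_t|\le G_0/9600\quad\text{for all }t<T.$$
We work on this event. Let $b=\eta G_0/3\le D/3$ and $s=\gamma\sigma\sqrt{\tau-1}$. Since $\gamma(\tau-1)G_0\le s$, every local query point has conditional expected distance at most $2s$ from $x_t$.

*Case 1: $s\le b/160$.* For $u=\pm b/4$, define $f_u$ by
$$\eta f_u'(x)=b\,\mathrm{sign}(x-u)+\mathrm{clip}_{[-2b,2b]}(x),$$
and start at $x_0=b$. Then $f_u(x)-f_u^*\ge3b|x-u|/(4\eta)$.

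If $x$ is within $b/8$ of $\pm b$, then $x-\eta f_u'(x)=\mp b$. Such an $x$ is at least $b/2$ away from $u$, so $\eta|f'_u(y)-f'_u(x)|\le5|y-x|$ for all $y$. By induction,
$$|x_t-(-1)^tb|\le10s+b/16\le b/8.$$
Thus $\hat x$ is within $b/8$ of a fixed number that does not depend on $u$. One choice of $u$ is at least $b/4$ away from that number. For this choice the error is at least $3b^2/(32\eta)=\eta G_0^2/96$.

*Case 2: $s>b/160$.* Let $a=G_0/480$, so that $\eta a<s$. Take $f(x)=a\max\{x,-x/20\}$ and $x_0=-\eta a/8$.

At least half of the local steps have $k\ge(\tau-1)/2$. At these steps the accumulated noise has standard deviation at least $s/\sqrt2$, and the subgradients have moved the worker by at most $s/4$. If $x_t\ge-s/4$, each such query point is positive with probability at least $\Pr[N(0,1)>1/\sqrt2]\ge1/5$. Hence $\bar g_t\ge a/10-a/20$, and so $x_{t+1}\le x_t$.

If instead $x_t<-s/4$, then $x_{t+1}\le-s/4+\eta a/10<x_0$. All iterates are therefore at most $x_0$, and the error is at least $\eta a^2/160$.

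In both cases some instance has expected error $\Omega(\eta G_0^2)$. The larger of this bound and (4) is $\Omega(G_0D/\sqrt T)$, which is the claim. ∎

## Appendix B: Proofs

### B.1 Equivalent Updates

Suppose that $\beta_t=(h_t-1)/h_{t+1}$, and define $z_t=x_t+h_t(y_t-x_t)$. Then $z_0=x_0$ and
$$z_{t+1}=x_{t+1}+(h_t-1)(x_{t+1}-x_t)=z_t+h_t(x_{t+1}-y_t).\tag{5}$$
Theorem 1 uses $h_t=1+t/2$, and Algorithm 2 uses $h_t=N$. In Algorithm 1 we also have
$$x_{t+1}=y_t-\eta g_t,\qquad g_t=\frac1m\sum_i\sum_kp_k\,g^{(i)}_{t,k}.$$

### B.2 Preliminaries

In this subsection $f$ is any convex $G$-Lipschitz function, and $\nabla f$ is a measurable choice of subgradient. A subscript $s$ denotes convolution with $N(0,s^2I)$.

We have $f_s\ge f$, $\nabla f_s(x)=\mathbb E\nabla f(x+s\zeta)$, and $\nabla^2f_s(x)=\mathbb E[\nabla f(x+s\zeta)\zeta^\top]/s$. Bessel's inequality, applied to each row, gives $\|\nabla^2f_s\|_F\le G/s$. In particular, $f_s$ is $(G/s)$-smooth.

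**Lemma 1.** *Let $x,y\in\mathbb R^d$ and $s>0$.*

*(a) If the law of $X$ has chi-square divergence at most $\chi^2$ from $N(x,s^2I)$, then*
$$f_s(y)\ge f_s(x)+\langle\mathbb E\nabla f(X),y-x\rangle-4\chi^2Gs.$$

*(b) With $\mathcal B(y,x)=f_s(y)-f_s(x)-\langle\nabla f_s(x),y-x\rangle$,*
$$\|\nabla^2f_s(y)-\nabla^2f_s(x)\|_F^2\le\min\Big\{\frac{8G\,\mathcal B(y,x)}{s^3},\ \frac{2G^2\|y-x\|^2}{s^4}\Big\}.$$

*Proof.* Define
$$\psi(b)=f(y+b)-f(x+b),\qquad R(b)=\min\{\psi(b)-\langle\nabla f(x+b),y-x\rangle,\ 4Gs\}.$$
By convexity, $R\ge0$. Let $B\sim N(0,s^2I)$ and $a=\mathbb ER(B)$, so that $a\le\mathcal B(y,x)$. We first prove
$$\operatorname{Var}\psi(B)\le4Gs\,a.\tag{6}$$

For every $b$ and every $\|u\|\le2s$,
$$f(y+b+u)-f(y+b)\ge\langle\nabla f(x+b),u\rangle-R(b).$$
When $R(b)$ equals the first entry of its minimum, this is the subgradient inequality at $x+b$. When $R(b)=4Gs$, it follows from the Lipschitz bound.

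Fix $0<r\le s$. Replace $b$ by $b+r\zeta$ and take expectations. Since $f_r$ is $(G/r)$-smooth, we get
$$-\langle\nabla\psi_r(b),u\rangle-\frac G{2r}\|u\|^2\le R_r(b).$$
The vector $u=-(r/G)\nabla\psi_r(b)$ has norm at most $2r$. Substituting it gives $\|\nabla\psi_r(b)\|^2\le(2G/r)R_r(b)$.

Let $B_t$ be a standard Brownian motion. The process $\psi_{\sqrt{s^2-t}}(B_t)$ is a martingale, and Itô's isometry gives
$$\operatorname{Var}\psi(B)=\int_0^{s^2}\mathbb E\big\|\nabla\psi_{\sqrt{s^2-t}}(B_t)\big\|^2dt\le\int_0^{s^2}\frac{2Ga}{\sqrt{s^2-t}}\,dt=4Gs\,a.$$
This proves (6).

For (a), let $Z$ be the density of $X-x$ with respect to the law of $B$. Then $\mathbb EZ=1$ and $\mathbb E(Z-1)^2\le\chi^2$. Since $0\le R\le4Gs$, we also have $\operatorname{Var}R(B)\le4Gs\,a$. By Cauchy–Schwarz,
$$\langle\mathbb E\nabla f(X),y-x\rangle\le\mathbb E[Z(\psi-R)]\le\mathbb E\psi-a+4\chi\sqrt{Gs\,a}\le\mathbb E\psi+4\chi^2Gs.$$
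Here $\mathbb E\psi=f_s(y)-f_s(x)$.

For (b), put $E=\nabla^2\psi_s(0)=\nabla^2f_s(y)-\nabla^2f_s(x)$. The degree-two Hermite component of $\psi(B)$ is $\frac12\langle E,BB^\top-s^2I\rangle$, and its variance is $s^4\|E\|_F^2/2$. This is at most $\operatorname{Var}\psi(B)$. The two bounds now follow from (6) and from $|\psi|\le G\|y-x\|$. ∎

### B.3 General Treatment

Define the convex function
$$\varphi(x)=\sum_{k<\tau}p_k\,\mathbb Ef\Big(x-\sum_{j<k}c_{k,j}\omega_j\Big).$$
Jensen's inequality and Assumption 3 give $f\le\varphi\le f+W\bar s$. The term $k=0$ is $p_0f$. For $k\ge1$, the $k$th expectation is a $(G/s_k)$-smooth function of $x$. Therefore
$$\varphi(y+v)+\varphi(y-v)-2\varphi(y)\le L\|v\|^2+2p_0G\|v\|.\tag{7}$$

Let $\mathbb E_t$ condition on the history before round $t$, and put $\bar g_t=\mathbb E_tg_t$. The workers are conditionally independent, so $\mathbb E_t\|g_t-\bar g_t\|^2\le V$.

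**Bounding the drift.** Fix a worker and a step $k\ge1$. Condition also on that worker's draws $\xi_j,\upsilon_j$ for $j<k$.

Each vector $w_j=g^{(i)}_{t,j}-\upsilon_j$ is conditionally $N(q_j,\sigma^2I)$, where $q_j$ is a function of $w_0,\dots,w_{j-1}$ and $\|q_j\|\le G$. With respect to independent $N(0,\sigma^2I)$ vectors, the joint density of the $w_j$ is
$$\prod_{j<k}\exp\Big(\frac{\langle q_j,w_j\rangle}{\sigma^2}-\frac{\|q_j\|^2}{2\sigma^2}\Big).$$
Integrating from the last variable to the first bounds its second moment by $e^{kG^2/\sigma^2}\le1+2\kappa^2$.

Chi-square divergence cannot increase under a map. So $y^{(i)}_{t,k}$ has divergence at most $2\kappa^2$ from $N(y_t-\sum_jc_{k,j}\upsilon_j,\ s_k^2I)$.

Apply Lemma 1(a) to $f_i$, with base point $y_t-\sum_jc_{k,j}\upsilon_j$ and comparison point $u-\sum_jc_{k,j}\upsilon_j$. Then average over the conditioned draws, the workers, and the weights $p_k$. The step $k=0$ contributes an exact subgradient in expectation. We obtain, for all $u$,
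$$\varphi(u)\ge\varphi(y_t)+\langle\bar g_t,u-y_t\rangle-\delta,\qquad\delta=8\kappa^2G\bar s.\tag{8}$$

**One round.** Using (8) at $y_t-v$ inside (7) gives
$$\varphi(y_t+v)\le\varphi(y_t)+\langle\bar g_t,v\rangle+L\|v\|^2+2p_0G\|v\|+\delta.$$
Take $v=-\eta g_t$. We have $\eta L\le1/4$ and $2p_0G\|g_t\|\le\|g_t\|^2/4+4p_0^2G^2$. We also have $\mathbb E_t\langle\bar g_t,g_t\rangle\ge\mathbb E_t\|g_t\|^2-V$. Applying (8) once more, for any $u$ determined before round $t$,
$$\mathbb E_t\varphi(x_{t+1})\le\varphi(u)+\mathbb E_t\Big[\langle g_t,y_t-u\rangle-\frac\eta2\|g_t\|^2\Big]+\Gamma,$$
where $\Gamma=\eta V+4\eta p_0^2G^2+2\delta$.

**Final result.** Put $\Delta_t=\varphi(x_t)-f^*\ge0$. Choose $u=(1-1/h_t)x_t+x^*/h_t$, so that $y_t-u=(z_t-x^*)/h_t$. Multiply by $h_t^2$, and use convexity and (5):
$$\mathbb E_t\Big[h_t^2\Delta_{t+1}+\frac{\|z_{t+1}-x^*\|^2}{2\eta}\Big]\le(h_t^2-h_t)\Delta_t+\frac{\|z_t-x^*\|^2}{2\eta}+h_tW\bar s+h_t^2\Gamma.$$
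Since $h_0=1$ and $h_t^2-h_t\le h_{t-1}^2$, summing over $t$ gives
$$h_{T-1}^2\,\mathbb E\Delta_T\le\frac{D^2}{2\eta}+Th_{T-1}W\bar s+Th_{T-1}^2\Gamma.$$
Finally, $h_{T-1}\ge T/2$ and $f\le\varphi$, which yields (1). ∎

### B.4 Special Case 1: Local SGD

Here $p_k=1/\tau$, $s_k=\gamma\sigma\sqrt k$ and $\eta=\alpha\gamma\tau$. Hence $L\le2G/(\gamma\sigma\sqrt\tau)$, and $\eta L\le2\alpha\kappa=1/4$. Also $\bar s\le\gamma\sigma\sqrt\tau=8\eta G$. Since $G^2\le\nu^2/\tau$, we have $V\le4\nu^2/(m\tau)$.

The right side of (1) is therefore at most $2D^2/(\eta T^2)+\eta S$, where
$$S=16GW+T\Big(\frac{4\nu^2}{m\tau}+\frac{4G^2}{\tau^2}+128\kappa^2G^2\Big).$$
Choose $\gamma$ so that $\eta=(D/T)\sqrt{2/S}$. The bound becomes $D\sqrt{8S}/T$, which implies (2). Under (3), the four terms of (2) are at most $6$, $6$, $32$ and $12$ times $GD/\sqrt{\tau K}$.

For local momentum, let $b=1/(1-\beta_{\rm loc})$. Then $p_k\le b/\tau$, and both $s_k$ and $\eta$ lie between their values above and $b$ times those values. Taking $\alpha=1/(8b^2\kappa)$ gives $\eta L\le1/4$ and $\bar s\le8b^3\eta G$, and the same calculation applies. ∎

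### B.5 Special Case 2: A Short First Step

Here $p_0=4G/\sigma$ and $s_1=4G\eta$. Hence $\eta L\le1/4$, $\bar s\le4G\eta$, $\kappa^2=2G^2/\sigma^2$ and $V\le4\nu^2/m$. The calculation of B.4 applies with
$$S=8GW+T\big(4\nu^2/m+192G^4/\sigma^2\big),\qquad T=K/2.\qquad∎$$

### B.6 Proof of Theorem 2

Let $\varphi=f_s$, $H=\nabla^2\varphi$ and $\Lambda=W^{-1/9}\epsilon^{-2/9}\in[1,\epsilon^{-2/9}]$. We have $A_J\le2/\epsilon$ and $J=O(N\log(1/\epsilon))$. The choice of $N$ gives
$$L/\lambda_t\le\Lambda,\qquad\Lambda^2\le N,\qquad L^2\Lambda^3\le N^3,\qquad L^{5/2}\epsilon^{-3/2}\le N^{9/2}.\tag{9}$$
In every outer iteration it follows that $e\le\lambda r/32$ and $e\le\lambda\epsilon/(6(L+3\lambda))$.

**Probes.** By Lemma 1(b), $H$ is $\sqrt2L^2$-Lipschitz in Frobenius norm. For every $x'$ within distance $r$ of the current point $x$,
$$\|q-H(x')u\|\le\tfrac32\sqrt2L^2r+2e/r\le\lambda/8.\tag{10}$$

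**Rejected steps.** For such an $x'$, put $E=M-H(x')$. A rejection implies $\|Eu\|\ge3\lambda/8$. Before projection, the new error matrix is $E(I-uu^\top)+(q-H(x')u)u^\top$. Its squared norm is $\|E\|_F^2-\|Eu\|^2+\|q-H(x')u\|^2$. The projection fixes $H(x')$ and is non-expansive. So
$$\text{a rejection decreases }\|M-H(x')\|_F^2\text{ by at least }\lambda^2/8.\tag{11}$$

**Accepted steps.** Let $F=\varphi+\frac\lambda2\|\cdot-y_t\|^2$. Let $p$ be its minimizer, and put $\rho_t=\|y_t-p\|\le1/\lambda$.

The optimality condition in step 2 reads $g+(M+\lambda I)v=-\mu v$. Here $\mu\ge2\lambda$, with equality if $\|v\|<r$. Also $\|v\|\ge\min\{r,\epsilon/(2(L+3\lambda))\}$, so $e\le3\lambda\|v\|/8$.

Acceptance and (10) give $\|(H(x')-M)v\|\le5\lambda\|v\|/8$ for $x'$ on the segment from $x$ to $x^+=x+v$. Therefore $\|\nabla F(x^+)+\mu v\|\le\lambda\|v\|$. By strong convexity,
$$\lambda\|x^+-p\|^2\le-\mu\langle v,x^+-p\rangle+\lambda\|v\|\,\|x^+-p\|.$$
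Expanding the inner product and applying Young's inequality gives
$$(1+\lambda/\mu)\|x^+-p\|^2\le\|x-p\|^2-\tfrac12\|v\|^2.\tag{12}$$

Call $x$ *far* if $\|x-p\|>r/2$, and *near* otherwise. By (12), the distance to $p$ never increases.

- An accepted step from a far point decreases $\|x-p\|^2$ by at least $r^2/12$. There are at most $12\rho_t^2/r^2$ such steps.
- An accepted step from a near point has $\|v\|<r$, so it multiplies $\|x-p\|^2$ by at most $2/3$. The loop ends once $\|x-p\|\le\epsilon/(4(L+\lambda))$. There are $O(\log(1/\epsilon))$ such steps.

By (11) with $x'=x$, only finitely many rejections occur at each point. The loop therefore ends, and it does so with $\|\nabla F(x_{t+1})\|\le\epsilon$.

**The outer loop.** Put $a_t=A_{t+1}-A_t=N/\lambda_t$, $\mathcal B_t=\mathcal B(x_t,x_{t+1})$ and $\Delta_t=\varphi(x_t)-f^*\ge0$. Add $A_t$ times the identity defining $\mathcal B_t$ to $a_t$ times the convexity inequality between $x_{t+1}$ and $x^*$. Using (5) and $\varphi(x^*)\le f^*+\epsilon$, we get
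$$A_{t+1}\Delta_{t+1}+A_t\mathcal B_t\le A_t\Delta_t+a_t\epsilon+a_t\langle\nabla\varphi(x_{t+1}),z_{t+1}-x^*\rangle.$$
Moreover, $a_t\nabla\varphi(x_{t+1})=z_t-z_{t+1}+a_t\nabla F(x_{t+1})$. So $P_t=A_t\Delta_t+\frac12\|z_t-x^*\|^2$ satisfies
$$P_{t+1}+A_t\mathcal B_t+\tfrac12N^2\|x_{t+1}-y_t\|^2\le P_t+a_t\epsilon\,(1+\|z_{t+1}-x^*\|).$$

We have $P_0\le2$ and $\sum_ta_t\epsilon\le2$. Thus $Z=\max_t\|z_t-x^*\|$ obeys $Z^2/2\le4+2Z$, which gives $4+2Z\le15$. Summing over $t$,
$$f(x_J)-f^*\le15\epsilon,\qquad\sum_tA_t\mathcal B_t\le15,\qquad\sum_t\rho_t^2\le64/N^2.\tag{13}$$
The last bound uses $\rho_t\le\|x_{t+1}-y_t\|+\epsilon/\lambda_t$ and $\sum_t(\epsilon/\lambda_t)^2\le4/N^3$.

By (9) and (13), the accepted steps from far points number $O(L^2\Lambda^2/N^2)=O(N)$ in total. Those from near points number $O(N\log^2(1/\epsilon))$.

**Counting rejections.** For the analysis only, we move a reference point $x'$, starting from $x_0$. At the start of outer iteration $t$, it jumps from $x_t$ to $x_{t+1}$.

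If $y_t$ is far, the reference point then makes an excursion. It goes to $y_t$, follows the inner iterate while that iterate is far, and returns to $x_{t+1}$. The excursion has length at most $4\rho_t+12\rho_t^2/r\le20\rho_t^2/r$.

Every near iterate is within distance $r$ of $x_{t+1}$. Hence $x'$ is within distance $r$ of the inner iterate at every rejection.

Consider the potential $\Psi=\|M-H(x')\|_F^2/\lambda^2\ge0$. By (11), each rejection decreases it by at least $1/8$. Both matrices have norm at most $L$, so a change $E'$ in $H(x')$ increases $\Psi$ by at most $4L\|E'\|_F/\lambda^2$. There are three contributions to bound.

1. The initial value and the decreases of $\lambda$ together contribute at most $4L^2/\lambda_{J-1}^2\le4N$.
2. By the Lipschitz bound on $H$ and (13), the excursions contribute
$$O\Big(\sum_tL^5\rho_t^2/\lambda_t^3\Big)=O(L^2\Lambda^3/N^2)=O(N).$$
3. By the first bound in Lemma 1(b), the jumps contribute $O\big(L^{5/2}N^{-4}\sum_tA_{t+1}^2\sqrt{\mathcal B_t}\big)$. By Cauchy–Schwarz and (13), the sum is $O\big((\sum_tA_{t+1}^3)^{1/2}\big)=O(N^{1/2}\epsilon^{-3/2})$. By (9), this contribution is also $O(N)$.

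There are therefore $O(N)$ rejections. Each pass through the loop uses at most two rounds, so $Q=O(N\log^2(1/\epsilon))$.

For the stated $m$, Chebyshev's inequality and a union bound show that the first $Q$ averages are all accurate to $e$ with probability at least $0.99$. On that event the argument above applies. ∎
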